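# Jointly convex multistage robust programs with a safety margin: The effective horizon of sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider robust programs with $H$ uncertain stages, a product of convex uncertainty sets, and compact constraints that are jointly convex in decisions and uncertainty. Fix a cost level that some fully adjustable robust policy attains. We ask how many scenarios must be examined to implement a non-anticipative policy that meets this level and all constraints exactly, with probability $1-\epsilon$.

Suppose that the disturbances stay in the uncertainty set shrunk by a factor $1-\delta$. Suppose also that each disturbance depends on the last $m$ of a sequence of independent, observed innovations with arbitrary laws. Let $L$ bound $H$, the dimensions, $1/\delta$, $1/\epsilon$ and the asymmetry of the sets. We show that
$$L^{O(\min\{H,\ (m/\delta)\log L\})}$$
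scenarios suffice. When $\delta$ is below an absolute constant and $L$ is above a fixed power of $2H$, this exponent is optimal up to a constant factor among all methods that access the constraints through scenarios. At a fixed small margin, the complexity is thus quasi-polynomial for independent stages and exponential in the horizon for Markov chains. For independent uniform disturbances on boxes, or on sets of bounded dimension, the quasi-polynomial upper bound needs no margin.

## 1. Multistage robust convex programs

Decisions and observations alternate in the order $x_1,\xi_1,x_2,\dots,\xi_H,x_{H+1}$. We study

$$
\begin{aligned}
\mathrm{RO}:=\min_{x(\cdot)}\ &\sup_{\xi\in\Xi} f(x(\xi),\xi)\\
\text{s.t. }\ &(x(\xi),\xi)\in C_0\quad\text{for all }\xi\in\Xi=\Xi_1\times\dots\times\Xi_H,\\
&x_t(\xi)\text{ depends only on }\xi_1,\dots,\xi_{t-1}.
\end{aligned}\tag{1}
$$

The last line is the non-anticipativity condition. The total dimensions of $x$ and $\xi$ are $n$ and $k$. We assume that (1) is feasible and that the following hold.

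- Each $\Xi_t\subset\mathbb R^{k_t}$ is compact and convex, with the nominal value $0$ in its interior. We fix $s\ge1$ with $-\Xi_t\subseteq s\,\Xi_t$ for all $t$. For symmetric sets, $s=1$.
- The set $C_0\subset\mathbb R^n\times\Xi$ is compact and convex, and $f$ is continuous and convex on it.

This covers bounded linear and conic programs with uncertain right-hand sides. We need no recourse assumption, Slater point or Lipschitz constant, and equality constraints are allowed. Uncertain matrices are treated in Section 10.

For a cost level $\gamma$, put
$$C=\{(x,\xi)\in C_0: f(x,\xi)\le\gamma\},\qquad C(\xi)=\{x:(x,\xi)\in C\}.$$
We call $C$ *robustly feasible* if some non-anticipative policy satisfies $x^*(\xi)\in C(\xi)$ for every $\xi\in\Xi$.

By backward induction, the histories from which such a policy can be continued form compact convex sets. Choosing the continuation of least norm at each stage shows that $x^*$ may be taken Borel. The same induction, with $\gamma$ as a first-stage variable, shows that the minimum in (1) is attained. Hence $C$ is robustly feasible exactly when $\gamma\ge\mathrm{RO}$.

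## 2. Replacing the uncertainty set by finitely many scenarios

Let the realized disturbance be random. It has *memory* $m\in\{1,\dots,H\}$ if
$$\xi_t=\varphi_t(\omega_{t-m+1},\dots,\omega_t),$$
where indices below $1$ are omitted. The maps $\varphi_t$ are known and Borel. The *innovations* $\omega_1,\dots,\omega_H$ are independent, have arbitrary laws and can be sampled. The innovation $\omega_t$ is observed together with $\xi_t$. Stagewise independent disturbances have $m=1$ and $\omega_t=\xi_t$.

The disturbance has *margin* $\delta\in(0,1)$ if it takes its values in $(1-\delta)\Xi$.

A *scenario method* knows the dimensions, $\Xi$ and the maps $\varphi_t$, and it may sample innovations. It learns about $C$ only by *examining scenarios*: it names a point $\xi\in\Xi$ and receives the whole set $C(\xi)$. It may choose these points adaptively and at random, and it must fix $x_t$ before $\omega_t$ is revealed. Solving (1) on a scenario tree, for instance, examines the paths of the tree.

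## 3. The violation probability

Once its samples and random numbers are fixed, a scenario method is a policy. Its *violation probability* is the random variable
$$V:=\mathbb P\{x\notin C(\xi)\mid\text{samples and random numbers}\}.$$
A violation is a failure of any constraint at any stage, or a cost above $\gamma$.

For static problems, Calafiore and Campi (2005) and Campi and Garatti (2008) showed that $O(n/\epsilon)$ scenarios give $\mathbb EV\le\epsilon$ at a cost no larger than the robust optimum. There are three main multistage extensions.

- Vayanos, Kuhn and Rustem (2012) sample constraints after fixing a class of decision rules. Their finite-sample guarantee is relative to that class.
- Maggioni, Bertocchi, Dabbene and Tempo (2016) sample whole paths. They certify that recourse decisions exist for a new path once all of it is known.
- Dabbene, Maggioni and Pflug (2019; journal version 2025) keep full adjustability. They sample $N_t$ values at stage $t$, form the product tree, and bound the probability that one more sample raises its value. The 2019 bound requires $N_t$ to be at least of order $N_1\cdots N_{t-1}/\epsilon$, and they point out that it leaves much room for improvement.

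Any product tree that branches at every stage has size exponential in $H$. Dual dynamic programming avoids this, but its general bounds are exponential in the state dimension (Zhang and Sun 2020; Leclère 2026). The online method of Zhang and Jaillet (2025) for stochastic programs has a bound exponential in either the horizon or the inverse squared accuracy per stage.

We keep the stagewise samples of Dabbene, Maggioni and Pflug, but visit only a small part of their tree. Theorem 1 shows that the exponent $H$ can be replaced by the *effective horizon* $\min\{H,(m/\delta)\log L\}$. Theorem 2 shows that, in the parameter range stated there, no scenario method has an exponent of smaller order.

Several tools come from elsewhere.

- Random restriction followed by low-order approximation goes back to Linial, Mansour and Nisan (1993). Blais, O'Donnell and Wimmer (2010) developed low-order regression for arbitrary product measures.
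- Alternating between scenario constraints and non-anticipativity is the idea of progressive hedging (Rockafellar and Wets 1991).
- Our passage to a new path is a stability argument in the spirit of Bousquet and Elisseeff (2002).
- The lower bound uses the polynomial consistency test of Lund, Fortnow, Karloff and Nisan (1992), and the secret sharing of Shamir (1979) and Franklin and Yung (1992).

## 4. An example illustrating the limits of scenario trees

Changing the shape of the tree does not suffice. Let $x_t\in[-1,1]$, let the $\xi_t$ be independent and uniform on $[-1,1]$, and let $f=\sum_{t\le H}|x_t-\xi_t|$.

On a tree with $T$ scenarios, choose $x_t$ to be the successor value with the most leaves below it. Each wrong prediction costs at most $2$ and at least halves the number of remaining leaves. This is the halving argument (see Littlestone 1988). The value of the tree is therefore at most $2\log_2T$.

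Under the true law, each term has conditional mean at least $1/2$, whatever the policy. The Azuma–Hoeffding inequality gives $\mathbb P\{f\le H/4\}\le e^{-H/32}$. So for $H\ge23$, no policy meets the tree value with probability $1/2$ unless $T>2^{H/8}$.

## 5. The structure of the feasible set

We first remove all scaling and all equality constraints without disturbing the order of information. Throughout, $|\cdot|$ is the Euclidean norm.

**Lemma 1.** *Let $C$ be robustly feasible and put $R=7snk$. By examining $k+1$ scenarios one can construct a change of variables*
$$x=x^0+A\xi+Bu,\qquad u=(u_1,\dots,u_{H+1}),\qquad \dim u\le n,$$
*with the following properties, where $\hat C(\xi):=\{u:x^0+A\xi+Bu\in C(\xi)\}$.*

1. *Given $\xi_1,\dots,\xi_{t-1}$, the vectors $(x_1,\dots,x_t)$ and $(u_1,\dots,u_t)$ determine each other.*
2. *Every point of $C(\xi)$ is the image of a point of $\hat C(\xi)$.*
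3. *The set $\hat C(0)$ contains the unit ball, and every $\hat C(\xi)$ lies in the ball of radius $R$ about $0$.*

*Proof.* John's theorem (1948), applied in the affine hull of $C(0)$, gives a point $x^0$ and a centered ellipsoid $\mathcal E$ with
$$x^0+\mathcal E\subseteq C(0)\subseteq x^0+n\mathcal E.$$
Translate so that $x^0=0$. Let $U$ be the span of $\mathcal E$. Let $\|\cdot\|_{\mathcal E}$ be the Euclidean norm on $U$ with unit ball $\mathcal E$, extended by $+\infty$ outside $U$.

Put $U_t=\{v\in U:v_1=\dots=v_{t-1}=0\}$. Let $u_t$ be orthonormal coordinates on the orthogonal complement of $U_{t+1}$ in $U_t$. This defines an isometry $B$ onto $U$. The first $t$ blocks of $Bu$ vanish exactly when those of $u$ do.

In each $\Xi_t$ choose $k_t$ points with largest absolute determinant, and pad them with zeros in the other stages. This gives $b_1,\dots,b_k\in\Xi$. By Cramer's rule, every $\xi\in\Xi$ can be written as $\sum_ja_jb_j$ with $|a_j|\le1$.

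If $b_j$ belongs to stage $t$, choose $p_j\in C(b_j)$ and $p_j'\in C(0)$ that agree in their first $t$ blocks. Such points exist, since $x^*(b_j)$ and $x^*(0)$ are an example. Define $Ab_j=p_j-p_j'$. Property 1 follows.

We claim that, for $(y_i,\xi^i)\in C$ and real numbers $a_i$,
$$\sum_ia_i\xi^i=0\quad\Longrightarrow\quad\Big\|\sum_ia_iy_i\Big\|_{\mathcal E}\le3sn\sum_i|a_i|.\tag{2}$$
If all $a_i\ge0$, convexity and $C(0)\subseteq n\mathcal E$ give the bound $n\sum_i a_i$. For each negative $a_i$, choose $y_i'\in C(-\xi^i/s)$. The nonnegative case gives $\|y_i+sy_i'\|_{\mathcal E}\le(1+s)n$.

Now replace the term $a_i(y_i,\xi^i)$ by $s|a_i|(y_i',-\xi^i/s)$. This preserves the $\xi$-sum and changes the $y$-sum by at most $(1+s)n|a_i|$ in norm. After these replacements all coefficients are nonnegative, with sum at most $s\sum_i|a_i|$. This proves (2).

Finally, let $y\in C(\xi)$ with $\xi=\sum_ja_jb_j$. By (2),
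$$\|y-A\xi\|_{\mathcal E}\le\Big\|y-\sum_ja_jp_j\Big\|_{\mathcal E}+\Big\|\sum_ja_jp_j'\Big\|_{\mathcal E}\le3sn(k+1)+nk\le R.$$
In particular $y-A\xi\in U$. This gives properties 2 and 3. ∎

The graph of $\hat C$ is convex. We write $u^*$ for the robust policy $x^*$ in the new variables. It is again non-anticipative.

## 6. Erasing stages at random

A square-integrable function $F$ of independent variables $\omega_1,\dots,\omega_H$ has the orthogonal decomposition (Efron and Stein 1981)
$$F=\sum_{S\subseteq\{1,\dots,H\}}F_S,\qquad F_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\mathbb E[F\mid\omega_{S'}].$$
The component $F_S$ depends only on $\omega_S$. It vanishes if $F$ does not depend on some $\omega_j$ with $j\in S$. We write $F^{\le d}=\sum_{|S|\le d}F_S$ and $\|F\|^2=\mathbb E|F|^2$.

Fix $\epsilon\in(0,1)$. We treat two settings. In each we define a slightly inflated disturbance $\zeta$ and two numbers $\eta,\lambda$.

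**(A)** The disturbance has memory $m$ and margin $\delta$. Put
$$\eta=\delta/2,\qquad\zeta=\xi/(1-\eta),\qquad\lambda=4m/\delta.$$

**(B)** The $\xi_t=\omega_t$ are independent and uniform on $\Xi_t$, and $k_t\le\bar k$ for all $t$. With $\rho_t=\min\{\rho\ge0:\xi_t\in\rho\,\Xi_t\}$, put
$$\eta=\epsilon/(2k),\qquad\zeta_t=\xi_t/\max\{1-\eta,\rho_t\},\qquad\lambda=12\bar k.$$

In both settings $\zeta\in\Xi$ and
$$\mathbb P\{\xi\ne(1-\eta)\zeta\}\le\epsilon/2.\tag{3}$$
Indeed, this probability is $0$ in (A) and $1-(1-\eta)^k$ in (B).

**Lemma 2.** *In both settings there is a non-anticipative Borel function $X$ of the innovations such that $X(\omega)\in\hat C(\zeta)$ and, for every $d$,*
$$\|X-X^{\le d}\|^2\le R^2e^{-d/\lambda}.$$

*Proof.* Given $\omega$, we construct a random scenario $\sigma\in\Xi$ with mean $\zeta$. The conditional law of $(\sigma_1,\dots,\sigma_t)$ will depend only on $\omega_1,\dots,\omega_t$. Then
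$$X(\omega):=\mathbb E[u^*(\sigma)\mid\omega]$$
is non-anticipative, and $X(\omega)\in\hat C(\zeta)$ by convexity.

*Setting (A).* Cut the time axis into consecutive blocks of $m$ stages, the last one possibly shorter. Select each block independently with probability $\delta/4$, and let $Z$ be the union of the selected blocks.

Call stage $t$ *erased* if $\{t-m+1,\dots,t\}$ meets $Z$. This window meets at most two blocks, so the stage is kept with probability $p_t\ge1-\delta/2$. Put $\sigma_t=0$ at erased stages and $\sigma_t=\zeta_t/p_t$ at the others. Then $\sigma$ has mean $\zeta$, and $\sigma\in\Xi$ because $(1-\delta/2)^2\ge1-\delta$.

For fixed $Z$, the function $F^Z(\omega)=u^*(\sigma)$ does not depend on $\omega_Z$. Hence $X_S=\mathbb E_Z[\mathbf 1\{S\cap Z=\emptyset\}F^Z_S]$. By the Cauchy–Schwarz inequality,
$$\|X_S\|^2\le\mathbb P\{S\cap Z=\emptyset\}\ \mathbb E_Z\|F^Z_S\|^2.$$
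If $|S|>d$, then $S$ meets more than $d/m$ blocks, so the probability is at most $e^{-\delta d/(4m)}$. Sum over these $S$ and use $\|F^Z\|\le R$.

*Setting (B).* Write $\xi_t=\rho_t\theta_t$ with $\theta_t\in\partial\Xi_t$. The variables $\rho_t$ and $\theta_t$ are independent, and $\mathbb P\{\rho_t\le a\}=a^{k_t}$ on $[0,1]$. We have $\zeta_t=\rho_t'\theta_t$ with $\rho_t'=\min\{1,\rho_t/(1-\eta)\}$.

Independently at each stage, let $\sigma_t=\theta_t$ with probability $\rho_t'$, and $\sigma_t=0$ otherwise. Since
$$\mathbb E[\rho_t'(1-\rho_t')]=\frac{(1-\eta)^{k_t}\,k_t}{(k_t+1)(k_t+2)}\ge\frac1{12k_t},$$
we have $\mathbb E[(\rho_t')^2]\le(1-1/\lambda)\,\mathbb E\rho_t'$.

Let $\psi$ be a square-integrable function of $\sigma_t$. Subtract a constant so that $\psi(0)=0$. Then $\mathbb E[\psi(\sigma_t)\mid\xi_t]=\rho_t'\psi(\theta_t)$, and
$$\operatorname{Var}\big(\rho_t'\psi(\theta_t)\big)\le(1-1/\lambda)\,\mathbb E[\psi(\sigma_t)^2]-(\mathbb E\psi(\sigma_t))^2\le(1-1/\lambda)\operatorname{Var}\psi(\sigma_t).$$
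Thus conditional expectation fixes constants, and it maps centered functions to centered functions with squared operator norm at most $1-1/\lambda$.

The tensor product of these operators maps the $S$-component of $u^*$, taken under the law of $\sigma$, to $X_S$. It multiplies the squared norm by at most $(1-1/\lambda)^{|S|}$ (compare Mossel 2010). Summing over $|S|>d$ completes the proof. ∎

## 7. From stagewise samples to a policy

The components of $X^{\le d}$ are arbitrary functions of $d$ innovations, so they have no finite basis. We work with their values on a sample, and insert each true innovation into that sample when it is observed.

In this section $K(\omega)$ is any measurable family of nonempty compact convex sets in the ball of radius $R$ about $0$. Given $d\ge1$ and $\tau\in(0,1/2]$, put
$$J=\lceil\tau^{-2}\rceil,\qquad N=8H^2J^3,\qquad M=N(HN)^d.$$

**The tree.** For each stage draw independent copies $\omega_t^{(2)},\dots,\omega_t^{(N)}$ of $\omega_t$. Reserve the first place for the true innovation, so that $\omega_t^{(1)}=\omega_t$. An index $i\in\{1,\dots,N\}^H$ defines the path $\omega^i=(\omega_1^{(i_1)},\dots,\omega_H^{(i_H)})$. The true path has index $\mathbf 1=(1,\dots,1)$.

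For $t=1,\dots,H+1$ let
$$K^t(i)=\begin{cases}K(\omega^i)&\text{if }i_\nu\ne1\text{ for all }\nu\ge t,\\ \{0\}&\text{otherwise.}\end{cases}$$
These sets can be examined at stage $t$. Note that $K^{H+1}(i)=K(\omega^i)$ for all $i$.

**The subspace.** Give functions of $i$ the $L^2$ norm $\|\cdot\|_N$ of the uniform distribution. Let $\mathcal V$ consist of the functions whose $t$-th block, for every $t$, is a sum of terms that each depend on at most $d$ of $i_1,\dots,i_{t-1}$.

By the decomposition of Section 6, the orthogonal projection $\Pi$ onto $\mathcal V$ acts on block $t$ by averaging against the kernel
$$\kappa_t(i,i')=\sum_{\substack{S\subseteq\{1,\dots,t-1\}\\|S|\le d}}\ \prod_{\nu\in S}\big(N\,\mathbf 1\{i_\nu=i'_\nu\}-1\big).$$
We write $\kappa$ for this blockwise kernel. As the kernel of a projection, it satisfies
$$\|\kappa_t(\cdot,i')\|_N^2=\kappa_t(i',i')\le(HN)^d.\tag{4}$$

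**The decision at stage $t$.** Start with $v^0=0$. For $j=0,\dots,J-1$, draw fresh uniform indices $i^1,\dots,i^M$ and set
$$v^{j+1}(\cdot)=\frac1M\sum_{l=1}^M\kappa(\cdot,i^l)\ \operatorname{proj}_{K^t(i^l)}\big(v^j(i^l)\big).\tag{5}$$
Output $\hat u_t$, the $t$-th block of $v^J(\mathbf 1)$.

This rule is non-anticipative. Over all stages it examines at most $(H+1)JM=(H/\tau)^{O(d)}$ scenarios, with one Euclidean projection for each. Every iterate is stored as a sum of $M$ terms, so the tree is never built.

**Lemma 3.** *Suppose that some non-anticipative $X$ satisfies $X(\omega)\in K(\omega)$ and $\|X-X^{\le d}\|\le\tau R$. Then*
$$\mathbb E\operatorname{dist}^2(\hat u,K(\omega))\le9\tau^2R^2.$$

*Proof.* Let $P^t$ be the pointwise projection onto the sets $K^t(i)$. Let $\mathcal K$ be the convex set of functions $y$ with $y(i)\in K(\omega^i)$ for all $i$. We compare (5) with the exact iteration
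$$w^0=0,\qquad w^{j+1}=\Pi P^{H+1}w^j,$$
which uses the whole tree, including the true future.

*Step 1: the exact iteration is almost feasible.* On $\mathcal V$, the function $\Phi=\frac12\operatorname{dist}_N^2(\cdot,\mathcal K)$ is convex and has the $1$-Lipschitz gradient $w-\Pi P^{H+1}w$. So the exact iteration is gradient descent with unit step. For every $y\in\mathcal V$,
$$\Phi(w^{j+1})\le\Phi(w^j)-\tfrac12\|\nabla\Phi(w^j)\|_N^2\le\Phi(y)+\tfrac12\big(\|w^j-y\|_N^2-\|w^{j+1}-y\|_N^2\big).$$
The values $\Phi(w^j)$ decrease, so summation gives $2\Phi(w^J)\le2\Phi(y)+\|y\|_N^2/J$.

Take $y(i)=X^{\le d}(\omega^i)$, which lies in $\mathcal V$. Each $\omega^i$ has the law of $\omega$. Hence $\mathbb E[2\Phi(w^J)]\le\tau^2R^2+R^2/J\le2\tau^2R^2$.

Permuting the $N$ values of one stage preserves the law of the sample and permutes the argument of $w^J$ accordingly. Every index therefore contributes equally to $\mathbb E\Phi(w^J)$, and
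$$\mathbb E\operatorname{dist}^2(w^J(\mathbf 1),K(\omega))\le2\tau^2R^2.\tag{6}$$

*Step 2: the two iterations stay close.* Fix $t$, and put $e_j=(\mathbb E\|v^j-w^j\|_N^2)^{1/2}$. Given the sample and $v^j$, the function $v^{j+1}$ has mean $\Pi P^tv^j$. By (4), its variance is at most $(HN)^dR^2/M=R^2/N$.

The sets $K^t(i)$ and $K^{H+1}(i)$ differ for at most a fraction $H/N$ of the indices. Hence $\|P^ty-P^{H+1}y\|_N\le R\sqrt{H/N}$ for every $y$. Since $\Pi$ and $P^{H+1}$ are nonexpansive,
$$e_{j+1}\le e_j+2R\sqrt{H/N},\qquad\text{and so}\qquad e_J^2\le\frac{R^2}{2HJ}.$$

*Step 3: they stay close on the true path.* The $t$-th block of $v^J(i)-w^J(i)$ depends only on $i_1,\dots,i_{t-1}$. Permuting the values of a stage $\nu<t$ does not affect the condition in the definition of $K^t$. It also preserves the kernel, the law of the sample and the law of the indices drawn in (5).

The law of this block is therefore the same for all $i$. Consequently $\mathbb E|\hat u_t-w^J_t(\mathbf 1)|^2\le e_J^2$. The function $w^J$ is the same for all $t$, so summation gives
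$$\mathbb E|\hat u-w^J(\mathbf 1)|^2\le\frac{(H+1)R^2}{2HJ}\le\tau^2R^2.$$
Together with (6) and $1+\sqrt2<3$, this proves the lemma. ∎

## 8. An upper bound on the number of scenarios

The three lemmas combine to give the first main result. All implied constants are absolute.

**Theorem 1.** [Sufficient number of scenarios] *Under the assumptions of Section 1, let $\gamma\ge\mathrm{RO}$, $\epsilon\in(0,1)$ and $L\ge\max\{2,H,n,k,s,1/\epsilon\}$. There is a scenario method with $\mathbb EV\le\epsilon$ that draws $L^{O(1)}$ samples of each innovation and examines, over all stages, at most*

- $L^{O(\min\{H,\ (m/\delta)\log L\})}$ *scenarios, if the disturbance has memory $m$ and margin $\delta\ge1/L$;*
- $L^{O(\min\{H,\ \bar k\log L\})}$ *scenarios, if the $\xi_t$ are independent and uniform on sets $\Xi_t$ of dimension at most $\bar k$.*

*Proof.* Apply Lemma 1 and put
$$\tau=\frac{\eta\sqrt\epsilon}{5R},\qquad d=\min\{H,\lceil2\lambda\ln(1/\tau)\rceil\}.$$
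Then $\|X-X^{\le d}\|\le\tau R$, by Lemma 2 or trivially if $d=H$. Run (5) with $K(\omega)=\hat C(\zeta)$ and implement
$$x=x^0+A\xi+(1-\eta)B\hat u.$$
By Lemma 1 this is non-anticipative.

By Lemma 3 and Markov's inequality, $\operatorname{dist}(\hat u,\hat C(\zeta))\le\eta$ except with probability $9\epsilon/25$. On this event, $(1-\eta)\hat u=(1-\eta)u'+\eta u''$ for some $u'\in\hat C(\zeta)$ and $|u''|\le1$. Since $u''\in\hat C(0)$, convexity gives
$$(1-\eta)\hat u\in\hat C((1-\eta)\zeta).$$
With (3), we obtain $x\in C(\xi)$ with probability at least $1-\epsilon$.

Finally $1/\tau=L^{O(1)}$. Hence $N=L^{O(1)}$, and the number of scenarios is $k+1+(H/\tau)^{O(d)}=L^{O(d)}$. ∎

**Boxes.** If $\Xi_t$ is a box, its coordinates can be treated as consecutive stages with empty decisions between them. Uniform sampling on boxes of any dimension thus needs at most $L^{O(\log L)}$ scenarios, without a margin.

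**Confidence and unknown optimal value.** Let $\beta\in(0,1/2)$. To test a level $\gamma$, generate $O(\log(1/\beta))$ independent policies, with $\epsilon/8$ in place of $\epsilon$. Simulate each on $O(\epsilon^{-1}\log(1/\beta))$ fresh paths, counting a breakdown of the construction as a violation. Accept a policy if its observed violation frequency is at most $\epsilon/2$.

By the inequalities of Markov and Chernoff, the following holds with probability at least $1-\beta$: every accepted policy has $V\le\epsilon$, and some policy is accepted if $\gamma\ge\mathrm{RO}$.

If $\mathrm{RO}\in[\gamma_0,\gamma_1]$, test $\gamma_1$ and then bisect $j$ times. With confidence $1-(j+1)\beta$, this gives a policy with $V\le\epsilon$ at a level at most $\mathrm{RO}+2^{-j}(\gamma_1-\gamma_0)$.

## 9. A lower bound on the number of scenarios

We construct problems whose first decision must guess a hidden symbol. Few scenarios reveal nothing about this symbol. After a wrong guess, the later decisions are unlikely to restore feasibility, even with the margin.

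Fix $1\le m\le H$, $0<\delta\le2^{-11}$ and $L\ge(2H)^{132}$. Choose a prime $q$ with $L^{1/4}/2<q\le L^{1/4}$. Then $q\ge2^{32}$ and $H^3\le q^{1/8}$. Let $\mathbb F=\{0,\dots,q-1\}$ be the field with $q$ elements, and put $\Sigma=\{H,\dots,q-1\}$ and $b=\lceil\sqrt q\rceil$. Further put
$$\ell=\min\Big\{\Big\lfloor\frac1{96\delta}\Big\rfloor,\Big\lfloor\frac Hm\Big\rfloor\Big\},\quad G=\min\Big\{\Big\lfloor\frac{\log_2q}8\Big\rfloor,\Big\lfloor\frac H{m\ell}\Big\rfloor\Big\},\quad H'=m\ell G,\quad h=\Big\lceil\frac{H'}4\Big\rceil.$$
If $G=\lfloor H/(m\ell)\rfloor$, then $H'\ge H/2$. Otherwise both minima are attained by their first entries. In either case
$$H'=\Omega\big(\min\{H,(m/\delta)\log L\}\big).\tag{7}$$

Cut the stages $1,\dots,H'$ into $\ell G$ *blocks* of $m$ consecutive stages. Collect these into $G$ *groups* of $\ell$ consecutive blocks. Stages after $H'$ are idle, with disturbance $0$.

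### The disturbances

Each $\Xi_t$ is the Euclidean unit ball of $\mathbb R^{\mathbb F\times\mathbb F}$. For a word $\pi\in\Sigma^j$ with $j\le m$, let $e(\pi)$ be $q^{-1/2}$ times the indicator of the graph of $z\mapsto\sum_\nu\pi_\nu z^{\nu-1}$. These are unit vectors. Distinct words of the same length have inner product at most $m/q\le1/2$.

For $r\in\Sigma^{H'}$, let $r[t]$ be the part of $r$ from the start of the block of $t$ up to $t$. The innovations are uniform on $\Sigma$, and
$$\xi_t=(1-\delta)\,e(\omega[t]).$$
This process is a Markov chain with memory $m$ and margin $\delta$.

For arbitrary $\xi\in\Xi$ and $r\in\Sigma^{H'}$, put $\Delta_t=8(1-\langle\xi_t,e(r[t])\rangle)\ge0$ and
$$D(\xi,r)=\frac1{48\delta\ell G}\sum_{\text{blocks }\mathcal B}\Big(\Delta_{\max\mathcal B}+\frac2m\sum_{t\in\mathcal B}\Delta_t\Big).$$
The function $D$ is affine in $\xi$. On the realized path, $D(\xi,\omega)=1/2$.

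To *decode* $\xi_t$, choose a word $\pi$ of the appropriate length that maximizes $\langle\xi_t,e(\pi)\rangle$, with a fixed rule for ties. Given $r$, call stage $t$ *correct* if this word is $r[t]$. At an incorrect stage,
$$\langle\xi_t,e(r[t])\rangle\le\tfrac12|e(\pi)+e(r[t])|\le\sqrt3/2,$$
so $\Delta_t\ge1$.

Call a block *good* if its last stage and at least half of all its stages are correct. Each bad block contributes at least $1$ to the sum in $D$. Therefore
$$D(\xi,r)<1\quad\Longrightarrow\quad\#\{\text{bad blocks}\}<48\delta\ell G\le\min\{G/2,\ \ell G/32\}.\tag{8}$$
On a good block, $r$ is determined by $\xi$. The set $Q(\xi)=\{r:D(\xi,r)<1\}$ consequently satisfies
$$|Q(\xi)|\le2^{\ell G}q^{H'/32}\le q^{H'/16}.\tag{9}$$

### The hidden data

Define a directed graph with a root $o$ at time $t(o)=0$. For every union $S$ of groups, every stage $t\in S$ and every layer $j\in\{1,\dots,h\}$, there is a node $v=(S,t,j)$ with time $t(v)=t$. The edges are
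$$o\to(S,t,1),\qquad (S,t',j-1)\to(S,t,j)\quad\text{for }t'<t\text{ and }j\ge2.$$
The nodes of layer $h$ are called *terminal*. There are at most $2^GH^3\le q^{1/4}$ edges. The predecessors of a node have distinct times in $\{0,\dots,H-1\}$. We regard these times as elements of $\mathbb F\setminus\Sigma$.

For $v=(S,t,j)$ put $I(v)=S\cap\{1,\dots,t-1\}$. A *key* $g$ consists of a symbol $g_o\in\mathbb F$ and of polynomials $p_{v,\pi}$ over $\mathbb F$ of degree less than $b+H$, one for each $v\ne o$ and $\pi\in\Sigma^{I(v)}$. It defines the *labels*
$$g_o(r)=g_o,\qquad g_v(r)=p_{v,\,r|_{I(v)}}(r_{t(v)}).$$
We require
$$p_{v,\,r|_{I(v)}}(t(u))=g_u(r)\quad\text{for every edge }u\to v\text{ and every }r.\tag{10}$$
The right-hand side depends only on $r|_{I(v)}$. The conditions are linear, so the keys form a finite vector space over $\mathbb F$.

**Lemma 4.** *If $Q\subseteq\Sigma^{H'}$ and $|Q|<b^h$, there is a key with $g_o=1$ and with $g_v(r)=0$ for all terminal $v$ and all $r\in Q$.*

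*Proof.* For a partial assignment $\pi$, let $\mu(\pi)$ count the elements of $Q$ that extend it. We construct the key layer by layer so that, for $v$ in layer $j$,
$$\mu\big(r|_{I(v)\cup\{t(v)\}}\big)\ge b^{h-j}\quad\Longrightarrow\quad g_v(r)=0.$$
For the root we take $j=0$ and the empty assignment. The premise is then false, so $g_o=1$ is allowed.

Let $v$ be in layer $j\ge1$ and let $\pi\in\Sigma^{I(v)}$. If $\mu(\pi)\ge b^{h-j+1}$, then by induction all predecessors of $v$ have label $0$ on extensions of $\pi$. Take $p_{v,\pi}=0$.

Otherwise, fewer than $b$ values $z\in\Sigma$ of the coordinate $t(v)$ satisfy $\mu(\pi,z)\ge b^{h-j}$. Choose $p_{v,\pi}$ to vanish at these values and to satisfy (10). This prescribes fewer than $b+H$ values at distinct points, so interpolation is possible.

The case $j=h$ gives the assertion. ∎

### The constraints

The first-stage decision contains a probability vector $w$ on $\mathbb F$. For each node $v\ne o$, the decision $x_{t(v)}$ contains a table $y_v$. This table must lie in the convex hull of the tables
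$$Y^p(u,z,a,a')=\mathbf 1\{p(t(u))\ne a,\ p(z)=a'\},\qquad \deg p<b+H.$$
Here $u$ ranges over the predecessors of $v$, while $z\in\Sigma$ and $a,a'\in\mathbb F$. Thus $n\le q^4\le L$, $k=Hq^2\le L$ and $s=1$.

Given a key $g$, the set $C^g$ is defined by these conditions and by the inequalities
$$w(a_o)+\sum_{u\to v}y_v(u,r_{t(v)},a_u,a_v)\ \ge\ 1-D(\xi,r).\tag{11}$$
There is one inequality for each $r\in\Sigma^{H'}$ and each assignment $a$ of symbols to nodes such that $a_v=g_v(r)$ at all terminal nodes. These are linear constraints with uncertainty only on the right-hand side. The cost is zero.

For $r\notin Q(\xi)$, inequality (11) is redundant. Hence $C^g(\xi)$ depends on $g$ only through the terminal labels at the points of $Q(\xi)$.

**Lemma 5.** *Every $C^g$ is robustly feasible.*

*Proof.* Let $w$ be the unit vector at $g_o$. At stage $t$, form a word $\hat r$ of length $t-1$ as follows. For each completed block, decode its last stage. If $t$ is not the first stage of its block, decode $\xi_{t-1}$ for the current block. For every $v$ with $t(v)=t$, choose the table of the polynomial $p_{v,\hat r|_{I(v)}}$. This policy is non-anticipative.

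Fix $\xi\in\Xi$, $r\in Q(\xi)$ and an assignment $a$ as in (11). Let $S$ be the union of the groups that have no bad block. By (8), $|S|>H'/2$.

At a stage $t\in S$, the word $\hat r$ agrees with $r$ on $S\cap\{1,\dots,t-1\}$ whenever $t$ starts its block or $t-1$ is correct. A good block has at least $m/2$ such stages. So there are $h$ of them in $S$, say $t_1<\dots<t_h$.

Consider the path $v_0=o$, $v_j=(S,t_j,j)$. At each $v_j$ with $j\ge1$, the policy plays the table of $p_{v_j,\,r|_{I(v_j)}}$. Let $j$ be the least index with $a_{v_j}=g_{v_j}(r)$. It exists because $v_h$ is terminal.

If $j=0$, then $w(a_o)=1$. Otherwise, by (10), the term of the edge $v_{j-1}\to v_j$ equals $1$. In both cases the left-hand side of (11) is at least $1$. ∎

We can now state the second main result.

**Theorem 2.** [Necessary number of scenarios] *There is an absolute constant $c>0$ with the following property. Let $1\le m\le H$, $0<\delta\le2^{-11}$ and $L\ge(2H)^{132}$. There is a Markov disturbance with memory $m$ and margin $\delta$ in a product of Euclidean balls, together with a finite family of robustly feasible linear problems with uncertain right-hand sides and $n,k\le L$, for which the following holds. Every scenario method that examines fewer than*
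$$L^{c\,\min\{H,\ (m/\delta)\log L\}}$$
*scenarios before its first decision has $\mathbb EV>0.9$ on some problem of the family. This remains true if the method knows the law of the disturbance and examines arbitrarily many scenarios later.*

*Proof.* By (7), it suffices to consider methods that examine fewer than $q^{H'/16}$ scenarios before choosing $x_1$. Draw the key uniformly at random, and condition on the method's own samples and random numbers. We may assume that $w$ and all $y_v$ lie in their polytopes, since any other choice is already a violation.

*The first decision.* When the method examines $\xi$, give it all terminal labels at the points of $Q(\xi)$. This determines $C^g(\xi)$.

A particular record of questions and answers occurs exactly when the terminal labels take specified values on a specified set $Q$. By (9), $|Q|<q^{H'/8}\le b^h$. Adding the key of Lemma 4 preserves this event and increases $g_o$ by $1$. So $g_o$ is uniform given the record, and
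$$\mathbb E\,w(g_o)=1/q.$$

*The later decisions.* Fix an edge $u\to v$ and put $t=t(v)$. Condition on the whole key and on $\omega_1,\dots,\omega_{t-1}$. This fixes both $y_v$ and the polynomial $p^*=p_{v,\,\omega|_{I(v)}}$.

By (10), the entry $Y^p(u,\omega_t,g_u(\omega),g_v(\omega))$ can equal $1$ only if $p\ne p^*$ and $p(\omega_t)=p^*(\omega_t)$. For each $p$, this has probability at most $(b+H)/|\Sigma|\le4q^{-1/2}$. Since $y_v$ is a convex combination of these tables, the expectation of its corresponding entry obeys the same bound.

*Conclusion.* Take $r=\omega$ and $a_v=g_v(\omega)$ in (11). The expected left-hand side is at most
$$q^{-1}+q^{1/4}\cdot4q^{-1/2}\le5q^{-1/4}\le5/256.$$
The right-hand side equals $1/2$. By Markov's inequality, the decisions are feasible with probability at most $10/256<0.1$. This is an average over keys, so it holds for at least one key. ∎

The proof also covers methods that submit a point $(x,\xi)$ and receive the inequalities it violates, because those involve only $r\in Q(\xi)$. The number of inequalities in $C^g$ is not polynomially bounded. Theorem 2 is a bound on information, and it makes no claim about running times for short explicit linear programs.

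## 10. Uncertain matrices

The model of Dabbene, Maggioni and Pflug also allows uncertain matrices, which destroy joint convexity. Consider the sets $C(\xi)$ given by
$$x\in\mathbb X,\qquad T_t(\xi_t)x_t+W_{t+1}x_{t+1}=h_{t+1}(\xi_t),\quad t=1,\dots,H.\tag{12}$$
Here $T_t$ and $h_{t+1}$ are affine, and the recourse matrices $W_{t+1}$ are fixed. The compact convex set $\mathbb X$ includes the bound on a cost that depends only on $x$, and it lies in the ball of radius $R$ about $0$. For independent stages the upper bound survives, but only up to a tolerance.

**Theorem 3.** *Let (12) be robustly feasible, let the $\xi_t$ be independent with margin $\delta$, and let $\alpha,\epsilon\in(0,1/2]$. There is a scenario method that achieves $\mathbb P\{\operatorname{dist}(x,C(\xi))>\alpha R\}\le\epsilon$ and examines*
$$\big(H/(\alpha\epsilon)\big)^{O(\min\{H,\ \delta^{-1}\log(1/(\alpha\epsilon))\})}$$
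*scenarios, whatever the dimensions.*

*Proof.* A Borel robust policy $x^*$ exists as in Section 1, since the sets of continuable histories are compact and have convex sections for fixed disturbances. Use the construction of Lemma 2(A) with $m=1$, with $\zeta=\xi$, and with $x^*$ in place of $u^*$.

Given $\xi$, the variables $\sigma_t$ are independent. Hence $\sigma_t$ is independent of $x_t^*(\sigma)$, and
$$\mathbb E[T_t(\sigma_t)x_t^*(\sigma)\mid\xi]=T_t(\xi_t)X_t.$$
Averaging (12) therefore gives $X\in C(\xi)$. The estimate for $\|X-X^{\le d}\|$ is unchanged. Apply Lemma 3 with $K=C(\xi)$ and $\tau=\alpha\sqrt\epsilon/3$, output $x=\hat u$, and use Markov's inequality. ∎

Uncertain recourse matrices behave differently.

**Proposition 4.** *Suppose that the recourse matrices may also depend affinely on $\xi_t$. Let $\delta<1/4$ and $L\ge(2H)^{132}$. For independent stages with margin $\delta$ and $n,k\le L$, in the worst case $L^{\Omega(H)}$ scenarios are needed to come within distance $1/(2\sqrt n)$ of $C(\xi)$ with probability $0.1$.*

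*Proof.* In Section 9 take $m=1$ and $H'=h=H$, and keep only the set $S=\{1,\dots,H\}$. For $z\in\Sigma$ put $\alpha_{t,z}=\langle\xi_t,e(z)\rangle-3/4$. Add to $x_{t+1}$ variables $\chi_{t,z}\in[0,1]$ with
$$\alpha_{t,z}\chi_{t,z}\ge0,\qquad\alpha_{t,z}\chi_{t,z}\ge\alpha_{t,z}.$$
Bounded slack variables turn these into equations. They force $\chi_{t,z}=1$ if $\alpha_{t,z}>0$, and $\chi_{t,z}=0$ if $\alpha_{t,z}<0$. In (11), replace $D(\xi,r)$ by $\sum_t(1-\chi_{t,r_t})$.

The vectors $e(z)$ are orthonormal, so at each stage at most one $z$ has $\alpha_{t,z}\ge0$. Thus only the decoded word $r$ can give a non-redundant inequality in $C^g(\xi)$. The policy of Lemma 5 satisfies these inequalities by way of the path $(S,t,t)$, $t=1,\dots,H$. By Lemma 4, fewer than $b^H$ examinations leave $g_o$ uniform.

On the realized path, feasibility requires the left-hand side of (11), at $r=\omega$ and the true labels, to be at least $1$. Its coefficient vector has norm at most $\sqrt n$. Projecting $w$ and each $y_v$ onto its polytope is non-anticipative and does not increase the distance to $C^g(\xi)$. After this projection, distance at most $1/(2\sqrt n)$ requires a value of at least $1/2$. As in Theorem 2, this has probability below $0.1$ for some key. ∎

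## 11. The required numbers of scenarios

The table lists worst-case numbers of scenarios for jointly convex problems, with $L$ as in Theorem 1. The lower bounds require $\delta\le2^{-11}$ and $L\ge(2H)^{132}$.

| Disturbance | Margin | Number of scenarios |
|---|---|---|
| Independent stages, arbitrary laws | $\delta$ | $L^{\Theta(\min\{H,\ \delta^{-1}\log L\})}$ |
| Memory $m$ | $\delta$ | $L^{\Theta(\min\{H,\ m\delta^{-1}\log L\})}$ |
| Markov chain with observed innovations | $\delta$ | $L^{\Theta(H)}$ |
| Independent, uniform on boxes | none | at most $L^{O(\log L)}$ |

The last row applies to the inventory problem of Dabbene, Maggioni and Pflug when demands are independent and uniform on their intervals. Demands enter the balance equations additively, and the holding and backlog costs are convex. For $p$ products coupled by convex capacity constraints, $(pH/\epsilon)^{O(\log(pH/\epsilon))}$ scenarios give a policy that meets all constraints and any given level $\gamma\ge\mathrm{RO}$ with probability $1-\epsilon$.

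The constants in these bounds are large and have not been optimized. The bounds describe growth rates and are not recommended sample sizes.

## 12. Conclusions

- In jointly convex problems with a margin, full adjustability and exact feasibility with high probability can be obtained with an exponent of order $\min\{H,(m/\delta)\log L\}$. The laws of the innovations are arbitrary.
- In the range of Theorem 2, no scenario method improves the order of this exponent. Even independent stages can require a superpolynomial number of scenarios, and Markov dependence restores the full horizon.
- For independent stages with a margin, affine uncertainty in the technology matrices can be handled up to a tolerance. Uncertain recourse matrices can require exponentially many scenarios.
- It remains open whether polynomially many scenarios suffice for uniform sampling on boxes.

## References

- E. Blais, R. O'Donnell, K. Wimmer (2010). Polynomial regression under arbitrary product distributions. Machine Learning 80, 273–294.
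- O. Bousquet, A. Elisseeff (2002). Stability and generalization. J. Machine Learning Research 2, 499–526.
- G. Calafiore, M.C. Campi (2005). Uncertain convex programs: randomized solutions and confidence levels. Math. Programming 102, 25–46.
- M.C. Campi, S. Garatti (2008). The exact feasibility of randomized solutions of uncertain convex programs. SIAM J. Optimization 19, 1211–1230.
- F. Dabbene, F. Maggioni, G.Ch. Pflug (2019). Multistage robust convex optimization problems: A sampling based approach. Slides, November 2019.
- B. Efron, C. Stein (1981). The jackknife estimate of variance. Ann. Statistics 9, 586–596.
- M. Franklin, M. Yung (1992). Communication complexity of secure computation. Proc. 24th ACM STOC, 699–710.
- F. John (1948). Extremum problems with inequalities as subsidiary conditions. Courant Anniversary Volume, 187–204.
- V. Leclère (2026). SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713.
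- N. Linial, Y. Mansour, N. Nisan (1993). Constant depth circuits, Fourier transform, and learnability. J. ACM 40, 607–620.
- N. Littlestone (1988). Learning quickly when irrelevant attributes abound. Machine Learning 2, 285–318.
- C. Lund, L. Fortnow, H. Karloff, N. Nisan (1992). Algebraic methods for interactive proof systems. J. ACM 39, 859–868.
- F. Maggioni, M. Bertocchi, F. Dabbene, R. Tempo (2016). Sampling methods for multistage robust convex optimization problems. arXiv:1611.00980.
- F. Maggioni, F. Dabbene, G.Ch. Pflug (2025). Sampling methods for multi-stage robust optimization problems. Annals of Operations Research, doi:10.1007/s10479-025-06545-4.
- E. Mossel (2010). Gaussian bounds for noise correlation of functions. Geom. Funct. Anal. 19, 1713–1756.
- R.T. Rockafellar, R.J.-B. Wets (1991). Scenarios and policy aggregation in optimization under uncertainty. Math. Oper. Res. 16, 119–147.
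- A. Shamir (1979). How to share a secret. Comm. ACM 22, 612–613.
- P. Vayanos, D. Kuhn, B. Rustem (2012). A constraint sampling approach for multi-stage robust optimization. Automatica 48, 459–471.
- J. Zhang, P. Jaillet (2025). Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.
- S. Zhang, X.A. Sun (2020). On distributionally robust multistage convex optimization: new algorithms and complexity analysis. arXiv:2010.06759.
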